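# How Often May the Server Skip? An Exact Threshold for Error Feedback With Fixed-Scale Messages

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the algorithm CompSkipDSGD of Phuong, Phong, and Fukushima, the workers and the server send signs of a fixed scale, skip iterations at random, and store what they have not sent. This paper determines how often the server may skip, in the regime where no stored error is discarded. The answer holds for any number of aggregation levels. Starting from a bound on the gradient coordinates, let $\Lambda$ be the sum of the relative drops in capacity along the levels. If $\Lambda<1$, the algorithm has rate $O(1/\sqrt T)$ on smooth non-convex objectives with homogeneous data and sub-Gaussian noise, and we find the optimal coefficient of the initial objective gap. If $\Lambda=1$, this rate fails on a convex objective. If $\Lambda>1$, there is a convex objective in two variables on which the algorithm diverges with high probability, with exact gradients and any sufficiently small, monotone, non-summable step sizes. In particular, making the workers skip less often can cause divergence, and rescaling the server's message prevents it without extra communication.

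**INDEX TERMS** Distributed stochastic gradient descent, error feedback, skipped communication, stability threshold.

## I. INTRODUCTION

Distributed stochastic gradient descent (SGD) is often limited by the traffic between the workers and the parameter server. Error feedback [2], [3], [4] permits strong compression of this traffic: a machine stores the part of its update that it did not send and adds it to the next update. When the server also compresses [5], [6], each gradient passes through two error buffers in series.

CompSkipDSGD [1] uses this architecture and also lets the server skip iterations. Its messages are unscaled signs, so a transmitted coordinate removes a fixed amount from a buffer. Each machine therefore has a finite capacity, which skipping reduces. The experiments in [1] show a mild loss of accuracy as the server skips more often. We ask whether the loss stays mild, or whether there is a skip probability at which the algorithm breaks down.

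The existing theory does not decide this. It usually assumes a contractive compressor [3], [4], [5], as does the recent tight analysis in [7], or it assumes bounded compression errors [6]. A bounded message has neither property uniformly over its inputs. The closest work is U-Clip [9], which has one buffer and a clipped output. Its guarantees concern convex objectives and a clipping level above the mean gradient. Clip21 [10] allows small clipping levels, but it uses a different mechanism that transmits gradient differences. The non-convergence examples in [7] and [8] rely on heterogeneous data.

### A. OUR CONTRIBUTION

Let the workers have scale $c$, keep each sign with probability $\beta$, and skip with probability $\zeta$. Let $\tilde c,\tilde\beta,\tilde\zeta$ be the corresponding parameters of the server. Let $\mu$ be the momentum, and let $G$ bound the gradient coordinates. The dividing condition is

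$$\frac{(1-\mu)\,c\,\beta(1-\zeta)}{G}+\frac{\tilde c\,\tilde\beta(1-\tilde\zeta)}{c\,\beta(1-\zeta)}>1. \tag{1}$$

- If (1) holds, CompSkipDSGD satisfies the usual non-convex bound for uncompressed SGD, up to an explicit factor $\kappa$ and a vanishing remainder (Theorem 1). This assumes smoothness, homogeneous data, and sub-Gaussian noise. The factor cannot be improved (Theorem 2(a)).
- If the two sides of (1) are equal, the rate $O(1/\sqrt T)$ fails on a convex objective. If the inequality is reversed, then on a convex objective, with small steps and high probability, the iterates escape to infinity and no iterate has a small gradient (Theorem 2(b), (c)).
- These results hold for aggregation trees of any depth, and also for clipping and saturating fixed-point quantizers. At every depth, convergence holds if $G$ is at most $\mathrm e=2.718\ldots$ times the smallest capacity. No larger constant works for all depths.

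**TABLE 1.** Analyses of classical error feedback.

| Paper | Buffers in series | Condition on the compression |
|---|---|---|
| [3], [4], [7] | 1 | contractive |
| [5] | 2 | contractive |
| [6] | 2 | bounded compression error |
| [1] | 2 | contraction used in the proof |
| [9] | 1 | clipping level above the mean gradient |
| This paper | any number | bounded messages with $\Lambda<1$ (exact) |

As in the analysis of [1], the factor $\gamma$ that multiplies a stored error is the ratio of consecutive step sizes. The experiments in [1] use $\gamma=0.9$, and we do not treat a discount chosen independently of the step sizes. Our noise assumption is also stronger than the bounded variance assumed there.

The results correct one conclusion of [1], namely that skipping and compression affect only a lower-order term. Inequalities (11) and (12) of that paper use a contraction constant that is uniform over inputs, which fixed-scale signs do not have. Our divergent example satisfies all four assumptions of [1] and admits the step sizes of its proof. Some condition relating the scale to the skip probabilities is therefore necessary.

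Several of our tools have precedents. Virtual iterates are standard in error feedback [3], [4], and bounding a buffer through its last excursion appears in [9]. Storage functions come from dissipativity theory [11], and an $\ell_1$ term appears in the Lyapunov analysis of Lion [12]. Piecewise linear Lyapunov functions and growing cycles are familiar from fluid queueing networks [13]. Return maps for cyclic piecewise linear systems go back at least to [14]. To our knowledge, the sharp inequality for buffers in series (Lemma 1) and the resulting threshold are new.

## II. THE ALGORITHM AND ITS ANALYSIS

Algorithm 1 runs on a tree with levels $1,\dots,K$. Level 1 consists of the $M$ workers, and level $K$ consists of the server. Nodes of the same level have equally many children.

> **Algorithm 1** Error Feedback With Fixed-Scale Messages on $K$ Levels
>
> 1. **Parameters:** $\eta_t>0$; $c_1,\dots,c_K>0$; $\mu\in[0,1)$; $\gamma_t=\eta_{t-1}/\eta_t$, where $\eta_{-1}=\eta_0$
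> 2. **Initialize:** $x_0\in\mathbb R^d$; $m_{-1,v}=e_{0,v}=0$
> 3. **for** $t=0,1,\dots$, run lines 4–8 at each node $v$ of level $k=1,\dots,K$ in turn, and then line 9
> 4. if $k=1$: draw a stochastic gradient $g_{t,v}$ at $x_t$; $m_{t,v}=\mu m_{t-1,v}+g_{t,v}$; $h_{t,v}=\mu m_{t,v}+g_{t,v}$
> 5. if $k>1$: $h_{t,v}=c_{k-1}\cdot{}$(average of $\Delta_{t,v'}$ over all children $v'$ of $v$)
> 6. $p_{t,v}=h_{t,v}+\gamma_te_{t,v}$
> 7. send a message $\Delta_{t,v}$ computed from $p_{t,v}$, where a skip counts as $\Delta_{t,v}=0$
> 8. $e_{t+1,v}=p_{t,v}-c_k\Delta_{t,v}$
> 9. $x_{t+1}=x_t-\eta_t\Delta_{t,\mathrm{server}}$

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf E_t$ for the expectation given the history before iteration $t$.

*Assumption 1:* The objective $f$ has a finite infimum $f^\star$, and $\nabla f$ is $L$-Lipschitz.

*Assumption 2:* There is $G>0$ with $\|\nabla f(x)\|_\infty\le G$ for all $x$.

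*Assumption 3:* Given the history, the noises $\xi_{t,v}=g_{t,v}-\nabla f(x_t)$ of the workers are independent and have mean zero, and $\mathbf E_t\|\xi_{t,v}\|^2\le\sigma^2$. For some $\sigma_0$ and all $y\in\mathbb R^d$, we have $\mathbf E_t\exp\langle y,\xi_{t,v}\rangle\le\exp(\sigma_0^2\|y\|^2/2)$.

*Assumption 4:* Messages lie in $[-1,1]^d$. There are $\pi_1,\dots,\pi_K\in(0,1]$ and $p_0\ge0$ with the following property. Given everything generated before the level-$k$ messages of iteration $t$, each coordinate of such a message $\Delta_{t,v}$ has mean in $[-\pi_k,\pi_k]$. This mean equals $\pi_k\operatorname{sign}(p)$ whenever the corresponding coordinate $p$ of $p_{t,v}$ satisfies $|p|>p_0$.

CompSkipDSGD, with the aggregation weights and step sizes of [1, Lemma 1] and skips decided by fresh coin tosses, is the case

$$K=2,\quad c_1=c,\quad c_2=\tilde c,\quad \pi_1=\beta(1-\zeta),\quad \pi_2=\tilde\beta(1-\tilde\zeta),\quad p_0=0.$$

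Coordinatewise clipping and symmetric saturating quantizers also satisfy Assumption 4, with or without random skips.

The *capacity* of level $k$ is $a_k=(1-\mu)c_k\pi_k$. Put $r_0=G$, $r_k=\min(r_{k-1},a_k)$, and $\rho_k=r_k/r_{k-1}$, and define

$$\Lambda=\sum_{k=1}^K(1-\rho_k),\qquad \kappa=(1-\Lambda)\frac{r_K}{G}. \tag{2}$$

For $K=2$ and $G>a_1>a_2$, we have $\Lambda=2-a_1/G-a_2/a_1$. In all other cases with $K=2$, at most one summand is nonzero, so $\Lambda<1$, and (1) holds as well. Thus (1), equality in (1), and its reverse correspond to $\Lambda<1$, $\Lambda=1$, and $\Lambda>1$.

The effective step size is $\alpha_t=\eta_t/((1-\mu)c_K)$. We set

$$\tau_t=\sum_{j<t}\alpha_j,\qquad \Sigma_T=\sum_{t<T}\alpha_t\,\mathbf E\|\nabla f(x_t)\|^2.$$

All step size schedules are deterministic, and a finite schedule is extended by repeating its last term. Fix $\theta>0$. A schedule for horizon $T$ is *standard* if it is monotone and $\theta/(3\sqrt T)\le\alpha_t\le\theta/\sqrt T$. This includes the schedule $\eta_t=T^{-1/2}(1+1/T)^t$, $t<T$, used in the proof in [1]. For standard schedules, the average of $\mathbf E\|\nabla f(x_t)\|^2$ over $t<T$ is $O(1/\sqrt T)$ exactly when $\Sigma_T$ is bounded.

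### A. THE FLUID CASCADE

The buffers need not be small, so we compare them with a continuous-time system driven by the gradients of the actual run. Let $w(\tau)=y_0(\tau)=\nabla f(x_t)$ for $\tau\in[\tau_t,\tau_{t+1})$. In each coordinate, and for $k=1,\dots,K$, define a buffer $u_k$ and an output $y_k$ by

$$u_k(0)=0,\qquad \dot u_k=y_{k-1}-y_k,\qquad y_k=\begin{cases}a_k\operatorname{sign}(u_k),&u_k\ne0,\\ \max(-a_k,\min(a_k,y_{k-1})),&u_k=0.\end{cases} \tag{3}$$

On an interval where $y_{k-1}$ is constant, $y_k$ jumps at most once. Hence (3) defines, level by level, piecewise linear buffers and piecewise constant outputs. Their values up to time $\tau_{t+1}$ are determined by $x_0,\dots,x_t$, apart from the outputs at that endpoint.

By induction, $|y_k|\le r_k$, and a level with $a_k\ge r_{k-1}$ has $u_k\equiv0$ and $y_k=y_{k-1}$. Deleting such levels from (3) changes neither the final output nor $\Lambda$ and $\kappa$. We call the result the *reduced cascade*. After renumbering, it satisfies $a_k=r_k$ and $G>r_1>\dots>r_K$. Its storage function in one coordinate is

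$$V(u)=\sum_{k=1}^K\frac{|u_k|}{r_{k-1}}.$$

Let $\bar y_t$ be the mean of $y_K$ over $[\tau_t,\tau_{t+1})$, and let $\bar\xi_t$ be the average noise of the workers. Our virtual iterates are

$$z_0=x_0,\qquad z_{t+1}=z_t-\alpha_t(\bar y_t+\bar\xi_t). \tag{4}$$

With superscripts denoting coordinates, we also put

$$\phi_t=\frac1{\alpha_t}\int_{\tau_t}^{\tau_{t+1}}\sum_{i=1}^d\max_{0\le k\le K}\big(y_k^{(i)}\big)^2d\tau,\qquad S_n=\sum_{t<n}\alpha_t\phi_t,\qquad Q_n=\sum_{t<n}\alpha_t\|x_t-z_t\|^2.$$

Both $\|\nabla f(x_t)\|^2$ and $\|\bar y_t\|^2$ are at most $\phi_t$, and $\phi_t\le dG^2$.

The letter $C$ denotes positive constants that may change from line to line. These and the constants in $O(\cdot)$ may depend on all fixed data, including $d$, $M$, and $\theta$, but not on $T$ or the schedule.

### B. CONVERGENCE BELOW THE THRESHOLD

**Theorem 1:** *Let Assumptions 1–4 hold and let $\Lambda<1$. For standard schedules, as $T\to\infty$,*

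$$\kappa\,\Sigma_T\le f(x_0)-f^\star+\frac{L\sigma^2}{2M}\sum_{t<T}\alpha_t^2+O\big(T^{-1/4}\log^2T\big). \tag{5}$$

*In particular, if $F=f(x_0)-f^\star$ and $\sigma$ are positive, the constant step $\alpha_t=\sqrt{2MF/(L\sigma^2T)}$ gives*

$$\frac1T\sum_{t<T}\mathbf E\|\nabla f(x_t)\|^2\le\frac{1+o(1)}{\kappa}\sqrt{\frac{2LF\sigma^2}{MT}}.$$

*Proof:* Applying Lemma 1 of the appendix in every coordinate gives

$$\kappa S_n\le\sum_{t<n}\alpha_t\langle\nabla f(x_t),\bar y_t\rangle .$$

Smoothness and (4) give

$$f(z_{t+1})\le f(z_t)-\alpha_t\langle\nabla f(z_t),\bar y_t+\bar\xi_t\rangle+\frac L2\alpha_t^2\|\bar y_t+\bar\xi_t\|^2.$$

Summing over $t<n$ and combining the two inequalities, we get

$$\kappa S_n\le f(x_0)-f^\star+X_n-\sum_{t<n}\alpha_t\langle\nabla f(z_t),\bar\xi_t\rangle+\frac L2\sum_{t<n}\alpha_t^2\|\bar y_t+\bar\xi_t\|^2, \tag{6}$$

where

$$X_n=\sum_{t<n}\alpha_t\langle\nabla f(x_t)-\nabla f(z_t),\bar y_t\rangle\le L\sqrt{S_nQ_n}\le\frac\kappa2S_n+\frac{L^2}{2\kappa}Q_n .$$

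Let $\alpha=\theta/\sqrt T$, and take $\ell=O(\sqrt{\log T})$ and the event $\mathcal E$ from Lemma 3. On $\mathcal E$, the last two terms of (6) are at most $C\ell^2$, and $Q_n\le C\alpha\ell^2(\ell^2+S_n^2)$. So there is a constant $C_\ast$ such that, for large $T$,

$$S_n\le C_\ast\ell^2(1+\alpha S_n^2)\qquad\text{for all }n\le T. \tag{7}$$

We claim that $S_n\le2C_\ast\ell^2$ on $\mathcal E$ for all $n\le T$, once $T$ is large. This holds for $n=0$. If it holds for $n-1$, then $S_n\le S_{n-1}+\alpha dG^2\le3C_\ast\ell^2$. Hence $\alpha S_n^2\le1$, and (7) proves the claim for $n$.

It follows that $Q_T\le C\alpha\ell^6$ and $X_T\le C\sqrt\alpha\,\ell^4$ on $\mathcal E$. The complement of $\mathcal E$ has probability at most $1/T$, and $S_T$ and $|X_T|$ never exceed $2dG^2\theta\sqrt T$. Therefore

$$\mathbf ES_T=O(\log T),\qquad \mathbf EX_T\le O(T^{-1/4}\log^2T).$$

Now take expectations in (6) with $n=T$. The vectors $z_t$ and $\bar y_t$ are determined by the history before iteration $t$. Thus the sum of inner products has mean zero, and $\mathbf E\|\bar y_t+\bar\xi_t\|^2\le\mathbf E\phi_t+\sigma^2/M$. Since $\sum_{t<T}\alpha_t^2\mathbf E\phi_t\le\alpha\mathbf ES_T$ and $\Sigma_T\le\mathbf ES_T$, we obtain (5). The last statement follows by substitution. ∎

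### C. SHARPNESS AND DIVERGENCE

For $\varepsilon>0$, let $H_\varepsilon$ be the Huber function given by $H_\varepsilon(0)=0$ and

$$H_\varepsilon'(x)=G\max\big(-1,\min(1,2x/\varepsilon)\big).$$

It is convex and satisfies Assumptions 1 and 2 with $L=2G/\varepsilon$.

**Theorem 2:** *Fix any instance of Algorithm 1 that satisfies Assumption 4, and let the workers use exact gradients.*

*(a) Let $0<\Lambda<1$, $f=H_\varepsilon$, and $x_0=1$. For standard schedules,*

$$\lim_{\varepsilon\to0}\ \liminf_{T\to\infty}\ \frac{\kappa\,\Sigma_T}{f(x_0)-f^\star}=1 .$$

*(b) Let $\Lambda=1$, $f=H_\varepsilon$, and $x_0=1$. For every sufficiently small fixed $\varepsilon$ and standard schedules, $\Sigma_T\to\infty$.*

*(c) Let $\Lambda>1$, $f(x)=H_\varepsilon(x^{(1)})+H_\varepsilon(x^{(2)})$, and $x_0=(1,\sqrt\Lambda)$. For every sufficiently small fixed $\varepsilon$, there are $\nu,\alpha_\ast>0$ with the following property. For every monotone schedule with $\alpha=\sup_t\alpha_t\le\alpha_\ast$ and $\sum_t\alpha_t=\infty$, with probability at least $1-\exp(-\nu/\alpha)$,*

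$$\|\nabla f(x_t)\|_\infty=G\quad\text{and}\quad f(x_t)\ge\nu(1+\tau_t)\qquad\text{for all }t\ge0 .$$

The mechanism is overshoot. When the iterate passes the minimizer, the first buffer must empty before its output changes sign, then the second buffer must empty, and so on. Only then does the iterate turn around. For example, take $(G,a_1,a_2)=(9,3,1)$ and start at distance 1. In the idealized motion defined below, the next turning points are at distances $1.25$, $2.125$, and $3.5$.

*Proof:* We work with the reduced cascade and put $z(\tau)=x_0-\int_0^\tau y_K$. For $u\in\mathbb R^K$, define linear forms $b_k,P$ and a linear map $A$ by

$$b_0=0,\qquad b_k=\frac{u_k+2r_{k-1}b_{k-1}}{r_{k-1}+r_k},\qquad P=2b_K,\qquad (Au)_k=(r_{k-1}-r_k)(P-b_k). \tag{8}$$

Lemma 6 shows that, up to a small error, $P(u)$ is the time between consecutive zeros of $z$, and $A$ updates the buffer sizes between them. The idealized buffer sizes and zeros are

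$$(U_1)_k=\frac{r_{k-1}-r_k}{r_K},\qquad \bar s_1=\frac1{r_K},\qquad U_{n+1}=AU_n,\qquad \bar s_{n+1}=\bar s_n+P(U_n).$$

Since $V(U_1)=\Lambda\bar s_1$, Lemma 5 gives

$$0<V(U_n)=\bar s_1+(\Lambda-1)\bar s_n\le\bar s_{n+1}-\bar s_n. \tag{9}$$

Apply Lemma 4 with $\delta=\varepsilon/2$. For small steps, with probability at least $1-\exp(-\nu/\alpha)$,

$$\|x_t-z(\tau)\|_\infty\le\tfrac\varepsilon2(1+\tau)^{2/3}\qquad\text{for all }t\text{ and }\tau\in[\tau_t,\tau_{t+1}]. \tag{10}$$

On this event, each coordinate satisfies

$$w(\tau)=G\operatorname{sign}z(\tau)\quad\text{whenever}\quad|z(\tau)|\ge\varepsilon(1+\tau)^{2/3}, \tag{11}$$

which is the hypothesis of Lemma 7.

*(a)* By (9), the increasing sequence $\bar s_n$ is bounded, so $V(U_n)\to0$. Hence $\bar s_n\to\bar s_1/(1-\Lambda)=1/(\kappa G)$.

Fix $n$. For small $\varepsilon$, Lemma 7 places the $n$-th zero $s_n$ of $z$ within $O_n(\varepsilon)$ of $\bar s_n$. Together with (11), it also shows that $|w|=G$ on $[0,s_n]$ outside a set of length $O_n(\varepsilon)$. Now $\Sigma_T=\mathbf E\int_0^{\tau_T}w^2$, we have $\tau_T\to\infty$, and the probability of (10) tends to 1. Thus

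$$\liminf_{T\to\infty}\Sigma_T\ge G^2\bar s_n-O_n(\varepsilon).$$

Let $\varepsilon\to0$ and then $n\to\infty$, and use $f(x_0)-f^\star\le G$. This proves the lower bound. Theorem 1 with $\sigma=0$ gives the upper bound.

*(b)* Fix $n$ and put $\bar\tau=(1+2^{K+2}n)\bar s_1$. Take $\delta'\in(0,\varepsilon/2]$ with $2^{K+2}L\delta'/G\le1/(4n)$. By Lemma 4, with probability tending to 1, the iterate stays within $\delta'$ of $z$ on $[0,\bar\tau]$. On that interval, $|w-f'(z)|\le L\delta'$, and condition (17) of Lemma 6 holds with $\delta=\varepsilon$.

Call a zero of $z$ *good* if the buffers there have a common sign, all have size at least $C_1\varepsilon$, and satisfy $V\in[\bar s_1/2,2\bar s_1]$. Here $C_1$ is the constant of Lemma 6. None of the smallness conditions on $\varepsilon$ below depends on $n$.

For small $\varepsilon$, Lemma 6(i) shows that the first zero is good, with $|V-\bar s_1|\le\bar s_1/4$. From a good zero with buffer sizes $u$, Lemmas 5 and 6(ii) give the following facts.

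- The next zero comes after a time between $\bar s_1/2$ and $2P(u)\le2^{K+2}\bar s_1$.
- The buffers there have a common sign and size at least $\omega\bar s_1/2-2G\varepsilon/r_K$, where $\omega$ is defined in Lemma 5. This exceeds $C_1\varepsilon$ for small $\varepsilon$.
- Since $\Lambda=1$, the value of $V$ changes by $|\lambda-\lambda'|/G\le2^{K+2}\bar s_1L\delta'/G\le\bar s_1/(4n)$.

By induction, there are $n+1$ consecutive good zeros in $[0,\bar\tau]$. Between two of them, $|w|=G$ for a time of at least $\bar s_1/2-2\varepsilon/r_K\ge\bar s_1/4$. Hence $\liminf_T\Sigma_T\ge nG^2\bar s_1/4$ for every $n$.

*(c)* By (9), $\bar s_{n+1}\ge\Lambda\bar s_n$ and $V(U_n)\ge(\Lambda-1)\bar s_n$. The series $\sum_n\bar s_n^{2/3}/V(U_n)$ therefore converges. For small $\varepsilon$, Lemma 7 then applies to every $n$ in both coordinates.

The $n$-th zeros of the two coordinates lie within a factor $\exp(C\varepsilon)$ of $\bar s_n$ and $\sqrt\Lambda\,\bar s_n$, respectively, where $C$ depends only on the $r_k$. Any term of the sequence $(\bar s_n)$ differs from any term of $(\sqrt\Lambda\,\bar s_n)$ by a factor of at least $\sqrt\Lambda$. So for small $\varepsilon$, zeros of different coordinates differ by a factor of at least $\Lambda^{1/4}$.

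For each $\tau>0$, some coordinate thus has no zero in $(\Lambda^{-1/8}\tau,\Lambda^{1/8}\tau)$. The formula for $|z|$ in Lemma 7 and the bound $|y_K|\le r_K$ give

$$\|z(\tau)\|_\infty\ge\max\big(r_K(1-\Lambda^{-1/8})\tau,\ 1-r_K\tau\big)\ge2\nu_0(1+\tau),$$

where $\nu_0>0$ does not depend on $\varepsilon$. If $\varepsilon\le\nu_0$, then (10) yields $\|x_t\|_\infty\ge\nu_0(1+\tau_t)+\varepsilon/2$. Hence $\|\nabla f(x_t)\|_\infty=G$ and $f(x_t)\ge G\nu_0(1+\tau_t)$. Decreasing $\nu$ if necessary completes the proof. ∎

## III. CONSEQUENCES FOR THE HYPER-PARAMETERS

The numbers in this section are computed from (1) and (2). Convergence refers to Theorem 1, and divergence refers to the example of Theorem 2(c).

### A. THE EFFECT OF SERVER SKIP

Solving (1) for $\tilde\zeta$ gives the critical skip probability

$$\tilde\zeta_\ast=1-\frac{c\,\beta(1-\zeta)}{\tilde c\,\tilde\beta}\Big(1-\frac{a_1}{G}\Big).$$

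CompSkipDSGD converges for $\tilde\zeta<\tilde\zeta_\ast$ and can diverge for $\tilde\zeta>\tilde\zeta_\ast$. Table 2 evaluates $\tilde\zeta_\ast$ at the default probabilities of [1]. The largest server skip probability tested there is $0.5$, which lies below the threshold for every $G$.

**TABLE 2.** Critical server skip probability for $c=\tilde c$, $\beta=\zeta=0.3$, and $\tilde\beta=0.5$.

| $G/a_1$ | at most 1 | 2 | 10 | $\to\infty$ |
|---|---|---|---|---|
| $\tilde\zeta_\ast$ | no restriction | 0.79 | 0.622 | 0.58 |

### B. THE EFFECT OF WORKER SKIP

The left side of (1) is not monotone in $\zeta$. Take $\mu=0$, $c=\tilde c=G=\beta=\tilde\beta=1$, and $\tilde\zeta=0.84$. The algorithm converges for $\zeta<0.2$ and for $0.8<\zeta<1$, but it can diverge for $0.2<\zeta<0.8$. Lowering the workers' skip probability from $0.9$ to $0.5$ thus destroys convergence.

### C. THE EFFECT OF THE SCALES

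The choice $\tilde c=c\,\pi_1/\pi_2$, in place of $\tilde c=c$, makes the two capacities equal. Then (1) holds for every $G$, and $\kappa=\min(1,a_1/G)^2$. This choice requires no knowledge of the objective. It changes neither the format of the messages nor the probability of sending them.

### D. THE EFFECT OF DEPTH

Since $\prod_k\rho_k=r_K/G$, the arithmetic–geometric mean inequality gives

$$\Lambda\le K\big(1-(r_K/G)^{1/K}\big),$$

with equality when $G,a_1,\dots,a_K$ decrease geometrically. For $K\ge2$, convergence therefore holds whenever

$$G<(1-1/K)^{-K}\min_ka_k,$$

and this constant is optimal. It equals 4 for $K=2$ and decreases to $\mathrm e$ as $K\to\infty$.

## IV. CONCLUSION

Under our assumptions, error feedback with fixed-scale messages has the rate of SGD on all objectives exactly when the relative drops in capacity sum to less than one. A single buffer cannot reach this threshold, but the worker and server buffers of CompSkipDSGD together can. This gives the largest admissible server skip probability and a simple rule for the server's scale.

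At $\Lambda=1$ we have shown only that the rate fails, and slower convergence remains possible. Workers with unequal capacities or heterogeneous data, and discounts that discard stored error, are left open.

## APPENDIX: HELPING LEMMAS

**Lemma 1:** *If $\Lambda<1$, then in each coordinate of (3) and for every $\tau\ge0$,*

$$\int_0^\tau wy_K\ge\kappa\int_0^\tau\max_{0\le k\le K}y_k^2 .$$

*Proof:* Pass to the reduced cascade. If no level remains, then $\kappa=1$ and the claim is an equality. Otherwise, since $V\ge0$ and $V$ vanishes initially, it suffices to prove that almost everywhere

$$wy_K-Gr_K\dot V\ge\kappa\max_ky_k^2. \tag{12}$$

The buffers are piecewise linear. So at almost every time, $u_k=0$ implies $\dot u_k=0$, that is, $y_k=y_{k-1}$. Fix such a time. If $u_{k-1}\ne0$, then $|y_{k-1}|=r_{k-1}>r_k$, which forces $u_k\ne0$. Hence either all buffers vanish, or the nonzero ones are $u_j,\dots,u_K$ for some $j$.

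In the first case, $\dot V=0$ and every $y_k$ equals $w$. Then (12) follows from $\kappa\le1$.

In the second case, put $\psi_k=y_k/r_k$ and $\rho_\ast=r_{j-1}/G\le1$. Then $\psi_k=\operatorname{sign}u_k$ for $k\ge j$, while $|\psi_{j-1}|\le1$ and $w=r_{j-1}\psi_{j-1}$. We have $\dot V=\sum_{k\ge j}(\psi_k\psi_{k-1}-\rho_k)$, and so

$$\frac{wy_K}{Gr_K}-\dot V=\rho_\ast-\sum_{k\ge j}(1-\rho_k)+\Big[\sum_{k\ge j}(1-\psi_k\psi_{k-1})-\rho_\ast(1-\psi_{j-1}\psi_K)\Big].$$

The bracket is nonnegative. Indeed, every term of its sum is nonnegative. If $\psi_j=\dots=\psi_K$, the first term equals $1-\psi_{j-1}\psi_K$, and otherwise some term equals 2.

Moreover, $\rho_\ast=\prod_{k<j}\rho_k\ge1-\sum_{k<j}(1-\rho_k)$. The displayed expression is therefore at least $1-\Lambda$. The left side of (12) is then at least $Gr_K(1-\Lambda)=\kappa G^2$, and $|y_k|\le G$ finishes the proof. ∎

Lemmas 2–4 compare Algorithm 1 with the full cascade (3), under Assumptions 1–4. The schedule is monotone, and $\alpha$ is an upper bound on the $\alpha_t$. Step $t$ is *calm* if $\phi_t\le r_K^2/4$, and *busy* otherwise.

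Fix a coordinate. For a node $v$ of level $k$, put

$$q_{t,v}=(1-\mu)\alpha_{t-1}e_{t,v},\qquad D_{t,v}=q_{t,v}-u_k(\tau_t),\qquad O_{t,v}=(1-\mu)c_k\Delta_{t,v}.$$

Let $\bar O_{t,v}$ be the conditional mean of $O_{t,v}$ in the sense of Assumption 4. For $s\le t$, define

$$J_v(s,t)=\sum_{j=s}^{t-1}\alpha_j(1-\mu)h_{j,v}-\int_{\tau_s}^{\tau_t}y_{k-1},\qquad Z_v(s,t)=\sum_{j=s}^{t-1}\alpha_j(O_{j,v}-\bar O_{j,v}).$$

For a worker, also define $R_v(s,t)=\mu^2\sum_{j=s}^{t-1}\alpha_j(m_{j,v}-m_{j-1,v})$.

**Lemma 2:** *The following hold in each coordinate.*

*(i) For a worker, $J_v(s,t)=\sum_{j=s}^{t-1}\alpha_j\xi_{j,v}-R_v(s,t)$ and $|R_v(s,t)|\le C\alpha\max_{j<t}|g_{j,v}|$.*

*(ii) For any other node, $J_v(s,t)$ is the average of $J_{v'}(s,t)-D_{t,v'}+D_{s,v'}$ over its children $v'$.*

*(iii) $|x_t-z_t|\le\max_v|R_v(0,t)|+K\max_v|D_{t,v}|$.*

*(iv) For every $v$ and $t$, there is $s\le t$ with*

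$$|D_{t,v}|\le C\alpha+|J_v(s,t)|+|Z_v(s,t)|-\frac{r_K}2\sum_{s\le j<t,\ j\text{ calm}}\alpha_j .$$

*Proof:* Line 4 of Algorithm 1 gives $(1-\mu)h_{j,v}=g_{j,v}-\mu^2(m_{j,v}-m_{j-1,v})$, which is the identity in (i). Summation by parts and monotonicity give $|R_v(s,t)|\le3\alpha\max_{j<t}|m_{j,v}|$. The last maximum is at most $\max_{j<t}|g_{j,v}|/(1-\mu)$.

Since $\gamma_j=\alpha_{j-1}/\alpha_j$, lines 6 and 8 give

$$(1-\mu)\alpha_jp_{j,v}=q_{j,v}+\alpha_j(1-\mu)h_{j,v}=q_{j+1,v}+\alpha_jO_{j,v}. \tag{13}$$

Summing over $j$ and subtracting the integrated form of (3), we get

$$\sum_{j=s}^{t-1}\alpha_jO_{j,v}-\int_{\tau_s}^{\tau_t}y_k=J_v(s,t)-D_{t,v}+D_{s,v}. \tag{14}$$

Together with line 5, this proves (ii).

Next, $x_t=x_0-\sum_{j<t}\alpha_jO_{j,\mathrm{server}}$. Apply (14) at the server with $s=0$, expand by (ii) down to the workers, and use (i) and (4). This shows that $x_t-z_t$ is the average of $R_v(0,t)$ over the workers plus the sum of the $K$ level averages of $D_{t,v}$. Hence (iii) holds.

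For (iv), let $C_0=2G+p_0+\max_kc_k$. If $|D_{t,v}|\le C_0\alpha$, take $s=t$. Otherwise assume $D_{t,v}>C_0\alpha$, the negative case being symmetric. Let $s<t$ be the last index with $D_{s,v}\le C_0\alpha$, which exists because $D_{0,v}=0$.

Let $s\le j<t$ and $\tau\in[\tau_j,\tau_{j+1})$. From (13), $D_{j+1,v}>C_0\alpha$, and $|\dot u_k|\le2G$, we obtain

$$(1-\mu)\alpha_jp_{j,v}>u_k(\tau)+\alpha p_0.$$

If $u_k(\tau)\ge0$, then $p_{j,v}>p_0$, so $\bar O_{j,v}=a_k$. If $u_k(\tau)<0$, then $y_k(\tau)=-a_k\le\bar O_{j,v}$. In both cases,

$$\bar O_{j,v}-y_k(\tau)\ge a_k-|y_k(\tau)|\ge0.$$

On a calm step, the mean of $|y_k|$ is at most $r_K/2$ by the Cauchy–Schwarz inequality. Since $a_k\ge r_K$, the mean of $a_k-|y_k|$ is then at least $r_K/2$. Substituting these bounds into (14) proves (iv). ∎

**Lemma 3:** *Take a standard schedule with $T\ge2$, and let $\alpha=\theta/\sqrt T$. There are a number $1\le\ell=O(\sqrt{\log T})$ and an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $t<T$ and $n\le T$,*

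$$\|\bar\xi_t\|_\infty\le3\ell,\qquad\Big|\sum_{j<n}\alpha_j\langle\nabla f(z_j),\bar\xi_j\rangle\Big|\le\theta\ell,\qquad Q_n\le C\alpha\ell^2(\ell^2+S_n^2).$$

*Proof:* For all coordinates, all relevant nodes, and $0\le s<t\le T$, consider the sums

$$Z_v(s,t),\qquad\sum_{j=s}^{t-1}\alpha_j\xi_{j,v},\qquad\sum_{j=s}^{t-1}\alpha_j\langle\nabla f(z_j),\bar\xi_j\rangle.$$

Their terms are martingale differences that are conditionally sub-Gaussian with parameter at most $C\alpha$. Let $\mathcal E$ be the event that each sum is at most $\alpha\ell\sqrt{t-s}$ in absolute value. There are $O(T^2)$ sums. By the Azuma–Hoeffding inequality, $\mathcal E$ has probability at least $1-1/T$ when $\ell$ is a large multiple of $\sqrt{\log T}$. The first two claims follow at once, using $\alpha_j\ge\alpha/3$. Lemma 2(i) also gives $|R_v(s,t)|\le C\alpha\ell$ on $\mathcal E$.

Define a counter by $B_0=0$, with $B_{t+1}=B_t+1$ if step $t$ is busy and $B_{t+1}=\max(B_t-1,0)$ if it is calm. Let $N(s,t)$ be the number of calm steps in $[s,t)$. Then

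$$B_s+(t-s)\le B_t+2N(s,t). \tag{15}$$

We prove by induction on the level of $v$ that, on $\mathcal E$ and for all $s\le t\le T$,

$$|J_v(s,t)|\le C\alpha\ell\Big(\ell+\sqrt{B_t+2N(s,t)}\Big),\qquad|D_{t,v}|\le C\alpha\ell\big(\ell+\sqrt{B_t}\big). \tag{16}$$

For a worker, the first bound follows from Lemma 2(i) and (15). For any other node, it follows from Lemma 2(ii), the induction hypothesis, and (15). Given the first bound, Lemma 2(iv) and (15) yield, for some $N\ge0$,

$$|D_{t,v}|\le C\alpha\ell\big(\ell+\sqrt{B_t}\big)+\alpha\big(C\ell\sqrt N-r_KN/6\big).$$

Maximizing over $N$ bounds the last term by $C\alpha\ell^2$. This proves (16).

By Lemma 2(iii), we now have $Q_n\le C\alpha^3\ell^2(\ell^2T+\sum_{t<n}B_t)$. Let $B$ be the number of busy steps before $n$, so that $B\le12S_n/(\alpha r_K^2)$. For $t<n$ we have $B_t\le B$. A step with $B_t>0$ is either busy or decreases the counter, so there are at most $2B$ such steps. Thus $\sum_{t<n}B_t\le2B^2$, and $\alpha^2T=\theta^2$ gives the last claim. ∎

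**Lemma 4:** *Let the gradients be exact, and let $z(\tau)=x_0-\int_0^\tau y_K$. For every $\delta>0$ there are $\nu,\alpha_\ast>0$ such that the following holds. For every monotone, non-summable schedule bounded by $\alpha\le\alpha_\ast$, with probability at least $1-\exp(-\nu/\alpha)$,*

$$\|x_t-z(\tau)\|_\infty\le\delta(1+\tau)^{2/3}\qquad\text{for all }t\text{ and }\tau\in[\tau_t,\tau_{t+1}].$$

*Proof:* Let $Z_t^\ast$ be the maximum of $|Z_v(0,s)|$ over nodes, coordinates, and $s\le t$. For workers, Lemma 2(i) gives $|J_v|=|R_v|\le C\alpha$. By Lemma 2(ii), (iv) and induction on the level, all $|J_v(s,s')|$ and $|D_{s,v}|$ with $s\le s'\le t$ are at most $C(\alpha+Z_t^\ast)$. Since $z(\tau_t)=z_t$ and $|y_K|\le G$, Lemma 2(iii) gives

$$\|x_t-z(\tau)\|_\infty\le C'(\alpha+Z_t^\ast)$$

for a constant $C'$.

Put $\delta'=\delta/(2C')$. If $\tau_t\le2^{n+1}$, then $\sum_{j<t}\alpha_j^2\le2^{n+1}\alpha$. By the maximal Azuma–Hoeffding inequality, the probability that $Z_t^\ast>\delta'2^{2n/3}$ for some such $t$ is at most $C\exp(-\delta'^22^{n/3}/(C\alpha))$. For a suitable $\nu$ and small $\alpha$, these probabilities sum over $n\ge0$ to at most $\exp(-\nu/\alpha)$.

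Outside these events, choose $n$ with $2^n\le1+\tau_t<2^{n+1}$. Then $Z_t^\ast\le\delta'(1+\tau_t)^{2/3}$, and the claim follows if also $\alpha\le\delta'$. ∎

The remaining lemmas are deterministic. They concern one coordinate of a reduced cascade with $K\ge1$, an input with $|w|\le G$, and $\dot z=-y_K$. Constants depend only on $r_0,\dots,r_K$. Vector inequalities and absolute values are entrywise, and $\mathbf e=(1,0,\dots,0)$. A zero of $z$ is *regular* if the buffers at that time are nonzero and have a common sign.

**Lemma 5:** *The maps $P$ and $A$ in (8) have nonnegative coefficients. Let $\omega=\frac12\min_k(r_{k-1}-r_k)$. For $u>0$, we have $0<b_1<\dots<b_K$ and*

$$V(u)\le P(u)\le2^KV(u),\qquad V(Au)=V(u)+(\Lambda-1)P(u),\qquad\min_k(Au)_k\ge\omega P(u).$$

*Proof:* By (8), $(r_{k-1}+r_k)(b_k-b_{k-1})=u_k+(r_{k-1}-r_k)b_{k-1}$. By induction, each difference $b_k-b_{k-1}$ has nonnegative coefficients and is positive for $u>0$. The same is then true of $P$ and $P-b_k$, and $P-b_k\ge P/2$ gives the last claim.

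Dividing by $r_{k-1}$ and rearranging gives $u_k/r_{k-1}=2(b_k-b_{k-1})-(1-\rho_k)b_k$. Summing this, and using the definition of $A$, we get

$$V(u)=P-\sum_k(1-\rho_k)b_k,\qquad V(Au)=\Lambda P-\sum_k(1-\rho_k)b_k.$$

This proves the identity and $V\le P$. Finally, $b_k\le u_k/r_{k-1}+2b_{k-1}$ gives $b_K\le2^{K-1}V(u)$. ∎

**Lemma 6:** *For $\delta>0$, consider the condition*

$$w=G\operatorname{sign}z\quad\text{whenever}\quad|z|\ge\delta. \tag{17}$$

*There is a constant $C_1$ for which the following statements hold, each with some $\lambda,\lambda'\in[0,2G\delta/r_K]$.*

*(i) Let $z(0)=z_0\ge1$, $u(0)=0$, and $C_1\delta\le1$, and let (17) hold on $[0,z_0\bar s_1]$. Then $z(\tau)=z_0-r_K\tau$ on that interval. Its endpoint is a regular zero with buffers $z_0U_1-\lambda'\mathbf e$.*

*(ii) Let $s$ be a regular zero, let every entry of $u=|u(s)|$ be at least $C_1\delta$, and let (17) hold on $[s,s+2P(u)]$. Put $\hat u=u+\lambda\mathbf e$. The next zero is $s'=s+P(\hat u)\le s+2P(u)$. It is regular, and*

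$$|u(s')|=A\hat u-\lambda'\mathbf e,\qquad|z(\tau)|=r_K\min(\tau-s,s'-\tau)\quad\text{on }[s,s'].$$

*Moreover, $|\lambda-\lambda'|\le\int_s^{s'}|w-\varphi(z)|$ for every continuous function $\varphi$.*

*Proof:* Put $\tau_\ast=\delta/r_K$. A buffer $u_k$ with $k\ge2$ moves away from zero as long as $u_{k-1}$ has the same sign, and $|\dot u_1|\le2G$. This gives the following fact.

(∗) If the buffers have a common sign and $|u_1|>2G\tau_\ast$, they keep that sign for a further time $\tau_\ast$. During that time, the input affects only $u_1$.

For (i), until $z$ reaches $\delta$ we have $w=G$, $y_k=r_k$, and $u_k(\tau)=(r_{k-1}-r_k)\tau$. For large $C_1$, fact (∗) applies when $z=\delta$. The claim follows, with $\lambda'$ the integral of $G-w$ over the remaining time $\tau_\ast$.

For (ii), assume by symmetry that $s=0$ and $u(0)=u>0$. For large $C_1$, fact (∗) applies at time 0, so $z(\tau_\ast)=-\delta$. Put $\lambda=\int_0^{\tau_\ast}(w+G)$. Then $\hat u\le2u$. At time $\tau_\ast$, the state equals that of a reference motion started from buffers $\hat u$ and position 0, with constant input $-G$.

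In the reference motion, $y_k$ equals $r_k$ before time $b_k=b_k(\hat u)$ and $-r_k$ afterwards. To see this by induction, note that $u_k$ grows at rate $r_{k-1}-r_k$ until $b_{k-1}$. It then falls at rate $r_{k-1}+r_k$, and by (8) it reaches zero at $b_k$. After that it falls at rate $r_{k-1}-r_k$. Thus $z$ decreases until $b_K$ and returns to zero at $P=P(\hat u)$, when the buffers equal $-A\hat u$.

For large $C_1$ we have $b_1\ge u_1/(2G)>\tau_\ast$. By (17), the actual motion agrees with the reference motion from time $\tau_\ast$ until $z$ returns to $-\delta$, which happens at time $P-\tau_\ast$. At that time all buffers are negative. For large $C_1$, they also satisfy

$$|u_1(P-\tau_\ast)|\ge(G-r_1)(b_1-\tau_\ast)>2G\tau_\ast.$$

By (∗), $z$ reaches zero at time $P$, and $u(P)=-A\hat u+\lambda'\mathbf e$ with $\lambda'=\int_{P-\tau_\ast}^P(w+G)$.

Finally, $z(\tau)=z(P-\tau)$. So $\varphi(z)$ has equal integrals over the disjoint intervals $[0,\tau_\ast]$ and $[P-\tau_\ast,P]$. Subtracting the expressions for $\lambda$ and $\lambda'$ gives the last claim. ∎

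**Lemma 7:** *There is a constant $C_2$ with the following property. Let $u(0)=0$ and $z(0)=z_0\in[1,1+\Lambda]$, and let (11) hold for all $\tau\ge0$. Put*

$$\chi_j=\frac{\bar s_j^{2/3}}{V(U_j)},\qquad E_n=C_2\,\varepsilon\Big(1+\sum_{j<n}\chi_j\Big).$$

*If $E_n\le1$, then the first $n$ zeros $s_1<\dots<s_n$ of $z$ exist and are regular. The time $s_n$ and the entries of $|u(s_n)|$ lie within a factor $\exp(E_n)$ of $z_0\bar s_n$ and of the entries of $z_0U_n$, respectively. On $[0,s_n]$, we have $|z(\tau)|=r_K\min_{j\le n}|\tau-s_j|$.*

*Proof:* The constants $C$ below do not depend on $C_2$. For large $C_2$, the case $n=1$ follows from Lemma 6(i) with $\delta=\varepsilon(1+z_0\bar s_1)^{2/3}$.

Assume the claim for $n$, let $E_{n+1}\le1$, and write $u=|u(s_n)|$. By (9), $V(U_n)\le\Lambda\bar s_n$. Lemma 5 and $\bar s_n\ge\bar s_1$ then give $1+s_n+2P(u)\le C\bar s_n$. So (17) holds on $[s_n,s_n+2P(u)]$ with $\delta=\varepsilon(C\bar s_n)^{2/3}$.

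Every entry of $U_n$ is at least $\omega V(U_n)/\Lambda$. For $n=1$ this is immediate. For $n>1$ it follows from Lemma 5, which gives $V(U_n)\le\Lambda P(U_{n-1})$. By the same lemma, every entry of $U_{n+1}$ is at least $\omega V(U_n)$. Consequently, $\delta$ is at most $C\varepsilon\chi_n$ times any entry of $u$ or of $Au$.

Since $\varepsilon\chi_n\le1/C_2$, Lemma 6(ii) applies when $C_2$ is large. It gives

$$u\le\hat u\le(1+C\varepsilon\chi_n)u,\qquad(1-C\varepsilon\chi_n)A\hat u\le|u(s_{n+1})|\le A\hat u,\qquad s_{n+1}=s_n+P(\hat u).$$

We may assume $C\varepsilon\chi_n\le1/2$. The maps $A$ and $P$ preserve entrywise multiplicative bounds, because their coefficients are nonnegative. Hence the required factor at step $n+1$ is at most $\exp(E_n+2C\varepsilon\chi_n)$. This is at most $\exp(E_{n+1})$ when $C_2\ge2C$. The formula for $|z|$ extends to $[s_n,s_{n+1}]$ by Lemma 6(ii). ∎

## REFERENCES

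[1] T. T. Phuong, L. T. Phong, and K. Fukushima, "Distributed stochastic gradient descent with compressed and skipped communication," *IEEE Access*, vol. 11, 2023, doi: 10.1109/ACCESS.2023.3315331.

[2] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," in *Proc. Interspeech*, 2014.

[3] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *Proc. NeurIPS*, 2018.

[4] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes signSGD and other gradient compression schemes," in *Proc. ICML*, 2019, pp. 3252–3261.

[5] S. Zheng, Z. Huang, and J. T. Kwok, "Communication-efficient distributed blockwise momentum SGD with error-feedback," in *Proc. NeurIPS*, 2019, pp. 11446–11456.

[6] H. Tang, C. Yu, X. Lian, T. Zhang, and J. Liu, "DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression," in *Proc. ICML*, 2019, pp. 6155–6165.

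[7] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," 2026, arXiv:2605.31594.

[8] W. Jiang, Z. Li, and L. Zhang, "Revisiting distributed sign-based variance reduction," 2026, arXiv:2609.18656.

[9] B. Elesedy and M. Hutter, "U-Clip: On-average unbiased stochastic gradient clipping," 2023, arXiv:2302.02971.

[10] S. Khirirat, E. Gorbunov, S. Horváth, R. Islamov, F. Karray, and P. Richtárik, "Clip21: Error feedback for gradient clipping," 2023, arXiv:2305.18929.

[11] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[12] L. Chen, B. Liu, K. Liang, and Q. Liu, "Lion secretly solves constrained optimization: As Lyapunov predicts," in *Proc. ICLR*, 2024.

[13] J. G. Dai and G. Weiss, "Stability and instability of fluid models for reentrant lines," *Math. Oper. Res.*, vol. 21, no. 1, pp. 115–134, 1996.

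[14] L. Glass and J. S. Pasternack, "Stable oscillations in mathematical models of biological control systems," *J. Math. Biol.*, vol. 6, pp. 207–223, 1978, doi: 10.1007/BF02547797.
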